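# Near-Optimal and Variance-Adaptive Uniform-PAC Guarantees for Model-Based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform-PAC algorithm bounds its number of $\epsilon$-suboptimal episodes for all $\epsilon$ at once. For model-based reinforcement learning (RL) with horizon $H$, eluder dimension $d_E$ and covering dimension $d_K$, the best bound we know of is $\tilde O(H^3d_Kd_E/\epsilon^2)$, due to Wu, He and Gu (2023). Under the same assumptions we prove the bound $\tilde O(d_Kd_E(\sigma^2+R\epsilon)/\epsilon^2)$. Here $R\le H$ bounds the value functions, and $\sigma^2\le 2R^2$ is the largest variance of a return, which the learner does not know. The worst-case factor $H^3$ therefore drops to $H^2$. A lower bound shows that the leading term is tight up to logarithms, jointly in $d_K$, $d_E$, $\sigma$ and $\epsilon$. We also obtain an $\epsilon^{-2}$ uniform-PAC bound under low Bellman eluder dimension with respect to roll-in distributions, a case that Wu, He and Gu left open.

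## 1 Introduction

Guarantees for online RL are usually stated as regret bounds or as PAC bounds at one fixed accuracy. An algorithm with small regret can still play a very poor policy infinitely often, and a PAC algorithm can stop improving once it reaches its target. The uniform-PAC criterion of Dann et al. (2017) excludes both behaviors. Wu et al. (2023) brought it to nonlinear models in the value-targeted framework of Ayoub et al. (2020), with sample complexity $\tilde O(H^3d_Kd_E/\epsilon^2)$.

The factor $H^3$ arises because each of the $H$ steps is charged noise of variance $H^2$, although the whole return has variance at most $H^2$. In regret analysis the usual remedy is variance weighting. Two obstacles prevent its direct use here.

First, $d_K$ and $d_E$ describe only the *means* of optimal value functions. They do not constrain variances, which may be impossible to learn. Second, a uniform-PAC proof needs accurate weights on the unknown set of bad episodes, which can be arbitrarily sparse. Accuracy on average over all episodes is not enough.

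We address both obstacles by choosing weights that pass exactly the calibration tests used in the proof. Our contributions are as follows.

- We give an algorithm, UPAC-Cal, with uniform-PAC sample complexity $\tilde O(d_Kd_E(\sigma^2+R\epsilon)/\epsilon^2)$ (Theorem 1). With all logarithms counted, this improves the bound of Wu et al. (2023) by a factor $\Omega(H/\log(eH))$ at every accuracy. The algorithm needs neither $\sigma$ nor $d_E$, and it allows any growth rate of the metric entropy.
- We prove a lower bound $\tilde\Omega(d_Kd_E\sigma^2/\epsilon^2)$ on a family in which $d_K$ and $d_E$ vary separately (Theorem 3).
- We extend our confidence sets to low Bellman eluder dimension over roll-in distributions (Theorem 4).

**Table 1.** Bounds for per-step rewards in $[0,1]$, omitting logarithms. Primed dimensions belong to richer classes and can be infinite when $d_K$ and $d_E$ are small. The two primed rows show worst-case forms of variance-dependent bounds.

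| Result | Uniform-PAC complexity | Regret (leading term) | Complexity measured on |
|---|---|---|---|
| Ayoub et al. (2020) | – | $\sqrt{H^3d_Kd_EK}$ | optimal value functions |
| Wu et al. (2023) | $H^3d_Kd_E/\epsilon^2$ | $\sqrt{H^3d_Kd_EK}$ | optimal value functions |
| Huang et al. (2024) | – | $H\sqrt{d_K'd_E'K}$ | all bounded functions |
| Wang et al. (2024) | – | $H\sqrt{d_K''d_E''K}$ | transition laws |
| **Theorem 1** | $(\sigma^2+H\epsilon)d_Kd_E/\epsilon^2$ | $\sigma\sqrt{d_Kd_EK}$ | optimal value functions |
| **Theorem 3** (lower bound) | $\sigma^2d_Kd_E/\epsilon^2$ | – | optimal value functions |

## 2 Related Work

### 2.1 RL with Linear Function Approximation

For linear mixture MDPs, Zhou et al. (2021) used variance weighting to obtain nearly minimax regret. Zhang et al. (2021), Zhou and Gu (2022) and Zhao et al. (2023) proved regret bounds that are logarithmic in the horizon when the total reward is bounded. Our confidence sets resemble those of Zhang et al. (2021), who test residuals against clipped functions indexed by a net.

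He et al. (2021) introduced the partition of data into accuracy levels to obtain uniform-PAC bounds for linear bandits and linear MDPs. Ke et al. (2026) use a related scheme for deterministic dynamics. Liu et al. (2024) study a stronger last-iterate criterion for bandits and tabular MDPs.

### 2.2 RL with General Function Approximation

Russo and Van Roy (2013) introduced the eluder dimension. Ayoub et al. (2020) applied it to value-targeted regression, and Jin et al. (2021) extended it to Bellman residuals. The work closest to ours is Wu et al. (2023), which combines value-targeted regression with the level partition.

Huang et al. (2024) and Wang et al. (2024) prove nearly horizon-free regret for general model classes. The former estimate higher moments of the value functions, and the latter fit entire transition laws. Their bounds adapt to variances along the played trajectories or policies, which is finer than a uniform variance bound. However, they need stronger complexity assumptions and do not give uniform-PAC guarantees. Pacchiano (2024) and Jia et al. (2024) study regret under unknown variances in nonlinear bandits.

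We borrow several tools. The rule that selects our weights is defensive forecasting (Vovk et al., 2005), used in the spirit of online moment multicalibration (Gupta et al., 2022). Our tests use an empirical Bernstein supermartingale (see Howard et al., 2021). Lemma 10 adapts the pigeonhole argument of Russo and Van Roy (2013), and we use the law of total variance as in Azar et al. (2017).

## 3 Preliminaries

**Notation.** We write $x_+=\max\{x,0\}$ and $\log_2^+x=(\log_2x)_+$. The soft threshold at $a$ is $[x]_a=\operatorname{sign}(x)(|x|-a)_+$. For $x,v\ge0$ let $\phi(x,v)=x^2/(x+v)$, with $0/0=0$. This function is nondecreasing in $x$, nonincreasing in $v$, and at most $x$. The letter $c$ denotes positive absolute constants. As is customary, we assume that the quantities below are measurable and that the maxima in the algorithms are attained.

### 3.1 Episodic Markov Decision Processes

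The MDP has state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Its time-homogeneous transition kernel $P^*$ is an unknown member of a known class $\mathcal P$. Let $V_h^\pi$ be the value of policy $\pi$ under $P^*$, and let $V_h^{*,P}$ be the optimal value under $P$. Both vanish at $h=H+1$.

Episode $k$ starts at a state $s_{k,1}$ that may depend on the past. The learner plays a policy $\pi_k$ and incurs the gap
$$\Delta_k=V_1^{*,P^*}(s_{k,1})-V_1^{\pi_k}(s_{k,1}).$$

The learner knows a number $R$ such that $V_h^{*,P}\le R$ for all $h$ and all $P\in\mathcal P$. The choice $R=H$ is always valid. Following the maximum policy-value variance of Zhou et al. (2023), define
$$\sigma^2=\sup_{\pi,h,s}\operatorname{Var}_\pi\Big(\sum_{i=h}^Hr(s_i,a_i)\,\Big|\,s_h=s\Big),$$
where $\pi$ ranges over deterministic Markov policies in the true MDP. The second moment of this return is at most $2\mathbb E_\pi\sum_{i\ge h}r(s_i,a_i)V_i^\pi(s_i)$, so $\sigma^2\le2R^2$.

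### 3.2 The Uniform-PAC Guarantee

Let $N(\epsilon)=\sum_{k\ge1}\mathbf 1\{\Delta_k>\epsilon\}$. A uniform-PAC guarantee is a bound on $N(\epsilon)$ that holds for all $\epsilon>0$ on one event of probability at least $1-\delta$. Note that $N(\epsilon)=0$ for $\epsilon\ge R$. Such a guarantee also controls regret, because
$$\sum_{k\le K}\Delta_k\le R+\int_{R/K}^R\min\{K,N(\epsilon)\}\,d\epsilon.\tag{1}$$

### 3.3 Complexity Measures

We use the function class of Wu et al. (2023). Let $\mathcal V=\{V_h^{*,P}:h\le H+1,\ P\in\mathcal P\}$ and
$$\mathcal F=\{f_P:P\in\mathcal P\},\qquad f_P(s,a,V)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s'),$$
with domain $\mathcal S\times\mathcal A\times\mathcal V$. Including the zero function in $\mathcal V$ affects neither measure below.

The covering number $\mathcal N(\mathcal F,\alpha)$ is the least size of a subset of $\mathcal F$ that approximates every member within $\alpha$ in supremum norm.

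For a class $\mathcal H$ of real functions, a point $y$ is *$\rho$-independent* of a finite sequence $B$ if some $g\in\mathcal H$ satisfies $\sum_{y'\in B}g(y')^2\le\rho^2$ and $|g(y)|>\rho$. Let $\dim(\mathcal H,\epsilon)$ be the greatest length of a sequence in which, for some $\rho>\epsilon$, each point is $\rho$-independent of its predecessors. We replace the value $0$ by $1$. The eluder dimension is $\dim_E(\mathcal F,\epsilon)=\dim(\mathcal F-\mathcal F,\epsilon)$.

We assume that both measures are finite at every positive scale. We say that $\mathcal F$ has *covering dimension* $d_K\ge1$ if $\log\mathcal N(\mathcal F,\alpha)\le d_K\log(eR/\alpha)$ for all $\alpha\le R$. This is the entropy assumption of Wu et al. (2023), written in scale-free form.

## 4 Uniform-PAC Bounds for Episodic MDPs

### 4.1 Algorithm

We divide the rewards by $R$, so that $R=1$ in the algorithm and its analysis. For each level $l\ge1$, fix a minimal $2^{-l}$-cover $\mathcal G_l$ of $\mathcal F$ and put
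$$L_l=\log\big(4l(l+1)|\mathcal G_l|^2/\delta\big).$$
These numbers are nondecreasing and exceed $1$.

In episode $k$ the algorithm picks an optimistic model $P_k$ from a confidence set $\mathcal B_k$ and sets $V_{k,h}=V_h^{*,P_k}$. We order the steps $t=(k,h)$ lexicographically and define
$$X_t=(s_{k,h},a_{k,h},V_{k,h+1}),\qquad y_t=V_{k,h+1}(s_{k,h+1}),$$
$$z_t=(y_t-f_{P_k}(X_t))^2,\qquad w_t=\sup_{P,P'\in\mathcal B_k}\big(f_P(X_t)-f_{P'}(X_t)\big).$$
Before it sees $y_t$, the algorithm issues a forecast $v_t\in[0,1]$ of the squared residual $z_t\in[0,1]$.

**Confidence sets.** A *test* is a triple $\iota=(l,g,g')$ with $g,g'\in\mathcal G_l$. At step $t=(k,h)$ let
$$\zeta_t^\iota=[g(X_t)-g'(X_t)]_{2^{1-l}},\qquad b_t^\iota(v)=\mathbf 1\{k\ge l\}\frac{\zeta_t^\iota}{v+|\zeta_t^\iota|},\qquad b_t^\iota=b_t^\iota(v_t).$$
The set $\mathcal B_k$ consists of all $P\in\mathcal P$ such that, for every test $\iota=(l,g,g')$,
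$$\Big|\sum_tb_t^\iota\big(f_P(X_t)-y_t\big)\Big|\le\frac1{12}\sum_t(b_t^\iota)^2z_t+12L_l.\tag{2}$$
Both sums run over the steps of episodes $1,\dots,k-1$. If no model qualifies, $\mathcal B_k$ is an arbitrary singleton.

The threshold switches a test off wherever discretization could reverse its sign. Discretization error therefore does not accumulate, and the constant in (2) does not grow with $k$.

**Tracking uncertain episodes.** For each level $j\ge1$, let $\epsilon_j=2^{-j}$, $W^j_{k,0}=0$, and
$$W_{k,h}^j=\min\Big\{1,\sum_{i\le h}w_{k,i}\mathbf 1\{w_{k,i}>\epsilon_j/H\}\Big\},$$
$$q_{k,h}^j=\min\{1,W_{k,h}^j/\epsilon_j\},\qquad\chi_{k,h}^j=(q_{k,h}^j)^3\,\mathbf 1\{W_{k,h-1}^j<1\}.$$
These quantities are known before $s_{k,h+1}$ is drawn. The weight $\chi^j$ is an observable substitute for the indicator that the episode is $\epsilon_j$-suboptimal.

**Forecasts.** We attach a bettor to each test and to each level.

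- Bettor $\iota=(l,g,g')$ has initial capital $e^{-L_l}$ and stake $\lambda_t^\iota(v)=b_t^\iota(v)^2/2$. It profits when the forecast is too low.
- Bettor $j$ has initial capital $e^{-L_j}$ and stake $\lambda_t^j(v)=-\mathbf 1\{k\ge j\}\chi_t^j/2$. It profits when the forecast is too high.

Let $S_t(v)$ be the sum over all bettors of current capital times stake. Only finitely many terms are nonzero, and $S_t$ is continuous on $[0,1]$.

> **Algorithm 1 (UPAC-Cal).** For $k=1,2,\dots$:
>
> 1. Form $\mathcal B_k$ by (2), and observe $s_{k,1}$.
> 2. Choose $P_k\in\arg\max_{P\in\mathcal B_k}V_1^{*,P}(s_{k,1})$. Let $\pi_k$ be the deterministic optimal policy for $P_k$ given by dynamic programming.
> 3. For $h=1,\dots,H$, with $t=(k,h)$:
>    - Set $a_{k,h}=\pi_{k,h}(s_{k,h})$.
>    - If $S_t(0)\le0$, set $v_t=0$. Otherwise, if $S_t(1)\ge0$, set $v_t=1$. Otherwise let $v_t$ be the least root of $S_t$.
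>    - Observe $s_{k,h+1}$, and multiply each bettor's capital by $1+\lambda_t(v_t)(z_t-v_t)$.

### 4.2 Main Results

**Theorem 1.** For $\epsilon\in(0,R)$ let
$$d_E=\dim_E\Big(\mathcal F,\frac\epsilon{4H}\Big),\qquad\alpha=\frac{\epsilon}{64H\sqrt{d_E}},\qquad\beta=\log\mathcal N(\mathcal F,\alpha)+\log\frac{\log(R/\alpha)}\delta.$$
With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\epsilon\in(0,R)$,
$$N(\epsilon)\le c\,d_E\,\beta\,\frac{\sigma^2+R\epsilon}{\epsilon^2}\,\log\Big(e+\frac{HR^2}{\sigma^2+R\epsilon}\Big).$$

The function $x\mapsto x\log(e+HR^2/x)$ is increasing, and $\sigma^2+R\epsilon\le3R^2$. Together with (1), this gives the following.

**Corollary 2.** Suppose $\mathcal F$ has covering dimension $d_K$. On the event of Theorem 1, for all $\epsilon\in(0,R)$,
$$N(\epsilon)\le c\,\frac{R^2\log(eH)\,d_E}{\epsilon^2}\Big(d_K\log\frac{eRHd_E}\epsilon+\log\frac1\delta\Big).$$
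On the same event, for every $K$, the regret is $\tilde O(\sigma\sqrt{d_Kd_EK}+Rd_Kd_E)$, with $d_E$ taken at scale $R/(4HK)$.

**Relation to Wu et al. (2023).** Their bound is $cH^3d_Kd_E\epsilon^{-2}\log(H^2d_Kd_E/(\epsilon\delta))$, with $d_E$ at the smaller scale $\epsilon/(8H)$. Taking $R=H$ in Corollary 2 replaces $H^3$ by $H^2\log(eH)$. For $d$-dimensional linear mixture MDPs we obtain $\tilde O(d^2H^2/\epsilon^2)$. If the total reward is at most one, we obtain $\tilde O(d^2/\epsilon^2)$.

**Relation to horizon-free regret bounds.** The regret bound in Corollary 2 covers classes that Huang et al. (2024) and Wang et al. (2024) do not. Take two actions, zero-reward initial states $n\in\mathbb N$, and three absorbing states with rewards $0$, $1/2$ and $1$. Let $\mathcal P$ contain every kernel that sends each $(n,a)$ to a random absorbing state whose mean reward depends only on $a$.

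Then $\mathcal F$ is linear in two parameters. However, the second moments at different states $n$ can be chosen separately. The covering and bracketing numbers used in those two papers are therefore infinite at small scales.

**Optimality of the result.**

**Theorem 3.** Let $m\ge1$, $A\ge4$ and $H\ge2$ be integers. Let $0<p\le1/4$ and $0<\epsilon\le(H-1)p/4$. There is a class $\mathcal P$ with $R=H$ that has the following properties.

1. $\mathcal F$ has covering dimension $d_K=m\log A$, and $\dim_E(\mathcal F,\epsilon/(4H))\le c\,mA\log(eH)$.
2. Every model in $\mathcal P$ has $(H-1)^2p/2\le\sigma^2\le2(H-1)^2p$.
3. For every algorithm there is $P^*\in\mathcal P$ under which, with probability at least $1/5$,
$$N(\epsilon)\ge\frac{Am^2\sigma^2}{6144\,\epsilon^2}.$$

The last expression is $\Omega\big(d_Kd_E\sigma^2/(\epsilon^2\log A\log(eH))\big)$, and $R\epsilon\le\sigma^2$ on these instances. Hence Theorem 1 is tight on them up to logarithms, even against algorithms tuned to a single $\epsilon$. The choice $p=1/4$ shows that the factor $H^2$ is necessary.

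### 4.3 Extension to Low Bellman Eluder Dimension

Wu et al. (2023) observe that their level assignment is hard to carry out for roll-in distributions, because one trajectory does not reveal an expected Bellman error. Thresholded tests need no such assignment.

We adopt the setting of Jin et al. (2021). The initial state is fixed, the total reward lies in $[0,1]$, and the transitions and deterministic rewards may depend on $h$. The learner has a class $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_H$ of $[0,1]$-valued action-value functions, with $Q_{H+1}=0$. The class is *realizable*, meaning $Q^*\in\mathcal Q$. It is also *complete*, meaning $\mathcal T_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for the Bellman optimality operator $\mathcal T_h$.

Write $\mathcal E_h(Q)=Q_h-\mathcal T_hQ_{h+1}$. Let $\mathcal H_h$ be the class of maps $\mu\mapsto\mathbb E_\mu\mathcal E_h(Q)$ for $Q\in\mathcal Q$. Here $\mu$ ranges over the laws of $(s_h,a_h)$ under the greedy policies of members of $\mathcal Q$. The Bellman eluder dimension at scale $\epsilon$ is $\max_h\dim(\mathcal H_h,\epsilon)$.

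For this extension, $\mathcal G_l$ is a minimal $2^{-l}$-cover of $\mathcal Q$ in the norm $\max_h\|\cdot\|_\infty$, and $L_l=\log(3Hl(l+1)|\mathcal G_l|^2/\delta)$. Let $Q^{(l)}$ be a fixed nearest point to $Q$ in $\mathcal G_l$. For $g,g'\in\mathcal G_l$ and step $h$ of episode $n$, set
$$b_n=[(g_h-g'_h)(s_{n,h},a_{n,h})]_{3\cdot2^{-l}},\qquad Y_n=g_h(s_{n,h},a_{n,h})-r_{n,h}-\max_ag_{h+1}(s_{n,h+1},a).$$

> **Algorithm 2.** In episode $k$, retain each $Q\in\mathcal Q$ that satisfies
> $$\sum_{n<k}b_nY_n\le\sum_{n<k}\Big(2^{1-l}|b_n|+\frac{b_n^2}4\Big)+\frac{L_l}2\tag{3}$$
> for all $l\le k$, $h\le H$ and $g'\in\mathcal G_l$, with $g=Q^{(l)}$. Play the greedy policy of a retained $Q^k$ that maximizes $\max_aQ_1(s_1,a)$. If nothing is retained, use an arbitrary $Q^k\in\mathcal Q$.

**Theorem 4.** For $\epsilon\in(0,1)$ let $d=\max_h\dim(\mathcal H_h,\epsilon/(4H))$ and $\alpha=\epsilon/(64H\sqrt d)$. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $\epsilon\in(0,1)$,
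$$N(\epsilon)\le c\,\frac{H^2d}{\epsilon^2}\Big(\log\mathcal N(\mathcal Q,\alpha)+\log\frac{H\log(1/\alpha)}\delta\Big).$$

## 5 Proof of the Main Theorem

The proof uses five lemmas, which are proved in Appendix A. Recall that $R=1$. The first lemma says that the forecasts are neither too small for the tests nor too large on uncertain episodes.

**Lemma 5.** For every $K$, every test $\iota=(l,g,g')$ and every level $j$,
$$\sum_{k\le K}\sum_h(b_{k,h}^\iota)^2z_{k,h}\le3\sum_{k\le K}\sum_h(b_{k,h}^\iota)^2v_{k,h}+4L_l,\tag{4}$$
$$\sum_{j\le k\le K}\sum_h\chi_{k,h}^jv_{k,h}\le3\sum_{j\le k\le K}\sum_h\chi_{k,h}^jz_{k,h}+4L_j.\tag{5}$$

The second says that the confidence sets are valid, and small at every resolution.

**Lemma 6.** (a) With probability at least $1-\delta/4$, we have $P^*\in\mathcal B_k$ for all $k$.

(b) On every sample path, for all $k,l$ and all $P,P'\in\mathcal B_k$,
$$\sum_{l\le n<k}\sum_h\phi\Big(\big(|f_P-f_{P'}|(X_{n,h})-2^{2-l}\big)_+,\,v_{n,h}\Big)\le50L_l.$$

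For a given level $j$, we drop the superscript $j$ and define
$$\omega_{k,h}=W_{k,h}-W_{k,h-1},\qquad\Psi_k=\sum_hq_{k,h}^2\omega_{k,h}\in[0,1],\qquad Z_k=\sum_h\chi_{k,h}z_{k,h}.$$
Let $\bar\Psi_k$ and $\bar Z_k$ be the conditional means of $\Psi_k$ and $Z_k$ given the history up to and including $s_{k,1}$.

The third lemma bounds the contribution of steps whose width is large relative to the forecast.

**Lemma 7.** Let $u=\epsilon_j/H$, and let $d=\dim_E(\mathcal F,u')$ for some $u'\in(0,u)$. Suppose $2^{-l}\le u/(8\sqrt d)$. On every sample path and for every $\gamma\in(0,1]$,
$$U:=\sum_{t=(k,h):\,k\ge l}q_t^2\omega_t\mathbf 1\{\omega_t>\gamma q_tv_t\}\le6560\,\frac{dL_l}\gamma\Big(3+\log_2^+\frac\gamma u\Big).$$

The fourth lemma is what makes the bound independent of the number of episodes. Every bad episode contributes to $\bar\Psi_k$, and the weighted noise of *any* episode is bounded by a multiple of its own $\bar\Psi_k$.

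**Lemma 8.** Let $\kappa=1+\sigma^2/\epsilon_j$. If $P^*\in\mathcal B_k$, then:

(a) $\Delta_k>2\epsilon_j$ implies $\bar\Psi_k\ge\epsilon_j/24$;

(b) $\bar Z_k\le33\kappa\bar\Psi_k$.

The last lemma relates these conditional means to the observed quantities.

**Lemma 9.** With probability at least $1-\delta$, the event of Lemma 6(a) holds and, for all $j$ and $K$,
$$\sum_{k\le K}\bar\Psi_k\le2\sum_{k\le K}\Psi_k+2L_j,\qquad\sum_{k\le K}Z_k\le2\sum_{k\le K}\bar Z_k+40L_j.$$

**Proof of Theorem 1.** Work on the event of Lemma 9, and fix $\epsilon\in(0,1)$. Choose $j$ with $\epsilon/4<\epsilon_j\le\epsilon/2$, and put $u=\epsilon_j/H>\epsilon/(4H)$. Let $l$ be the least integer with $2^{-l}\le u/(8\sqrt{d_E})$. Then $l\ge j$ and $2^{-l}>u/(16\sqrt{d_E})>\alpha$. Consequently $L_j\le L_l\le c\beta$.

Set $\gamma=1/(800\kappa)$. Fix $K$ and let $M=\sum_{k\le K}\bar\Psi_k$, which is finite.

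We split $\sum_{k\le K}\Psi_k$ into three parts. Episodes before $l$ contribute at most $l$. Among the remaining steps, those with $\omega_t>\gamma q_tv_t$ contribute at most $U$. Every other step satisfies $q_t^2\omega_t\le\gamma\chi_tv_t$, since $\omega_{k,h}>0$ forces $W_{k,h-1}<1$. By (5), Lemma 9 and Lemma 8(b),
$$\sum_{k\le K}\Psi_k\le l+U+\gamma\Big(3\sum_{k\le K}Z_k+4L_l\Big)\le l+U+\gamma(198\kappa M+124L_l).$$
Substitute this into $M\le2\sum_{k\le K}\Psi_k+2L_l$. Since $396\kappa\gamma\le1/2$ and $\gamma\le1/800$, we obtain
$$M\le4l+4U+5L_l.$$

Let $\Lambda=\log(e+H/(\sigma^2+\epsilon))$. We have
$$\frac\gamma u=\frac H{800(\sigma^2+\epsilon_j)}\le\frac H{\sigma^2+\epsilon},$$
so Lemma 7 gives $U\le c\,d_E\beta\kappa\Lambda$. Also $2^l<16\sqrt{d_E}/u=12800\sqrt{d_E}\,\kappa\,(\gamma/u)$, so $l\le c\,d_E\kappa\Lambda$. Thus $M\le c\,d_E\beta\kappa\Lambda$ for every $K$.

Finally, $\Delta_k>\epsilon$ implies $\Delta_k>2\epsilon_j$. Applying Lemma 8(a) and letting $K\to\infty$ gives
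$$N(\epsilon)\le\frac{24}{\epsilon_j}\,c\,d_E\beta\kappa\Lambda.$$
Since $\kappa/\epsilon_j\le16(\sigma^2+\epsilon)/\epsilon^2$, this is the claim for $R=1$. Replacing $\epsilon$ and $\sigma$ by $\epsilon/R$ and $\sigma/R$ gives the general case. ∎

## 6 Conclusion

We determined the leading term of the uniform-PAC sample complexity of value-targeted model-based RL, up to logarithmic factors. The result needs no assumption that variances or transition laws can be learned. Thresholded tests also give uniform-PAC guarantees under low Bellman eluder dimension. Our results are statistical: the algorithms enumerate covers and plan optimistically. Efficient implementations, and the case of general bilinear classes, are not addressed here.

## Appendix A Proofs of the Lemmas in Section 5

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

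One consequence is needed twice. Let $\xi_n\in[0,1]$ be adapted, with conditional means $\bar\xi_n$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{n\le K}(\bar\xi_n/2-\xi_n)$ is a supermartingale. Hence, with probability at least $1-e^{-L}$,
$$\sum_{n\le K}\bar\xi_n\le2\sum_{n\le K}\xi_n+2L\quad\text{for all }K.\tag{6}$$

### A.1 Proof of Lemma 5

The total initial capital is $\sum_l(|\mathcal G_l|^2+1)e^{-L_l}\le\delta/2<1$. At step $t$ the total changes by $S_t(v_t)(z_t-v_t)$. This is nonpositive in each of the three cases that define $v_t$.

All stakes have absolute value at most $1/2$, so all capitals remain positive. Each capital therefore stays below $1$. For a bettor with initial capital $e^{-L}$ and stakes $\lambda_t=\lambda_t(v_t)$, it follows that at all times
$$\sum_t\log\big(1+\lambda_t(z_t-v_t)\big)\le L.$$
We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\lambda_t^2(z_t-v_t)^2\le|\lambda_t|(z_t+v_t)/2$. Thus
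$$\sum_t\Big(\lambda_t(z_t-v_t)-\tfrac12|\lambda_t|(z_t+v_t)\Big)\le L.$$
The two kinds of stake give (4) and (5). ∎

### A.2 Proof of Lemma 6

(a) Fix a test of level $l$, and let $\xi_t=b_t(f_{P_k}(X_t)-y_t)/12$. Then $|\xi_t|\le1/12$. Conditionally on everything known before $s_{k,h+1}$ is drawn,
$$\mathbb E e^{\xi_t-\xi_t^2}\le1+\mathbb E\xi_t\le e^{\mathbb E\xi_t}.$$
Here $\xi_t-\mathbb E\xi_t=b_t(f_{P^*}(X_t)-y_t)/12$ and $\xi_t^2=b_t^2z_t/144$. By Ville's inequality, except with probability $e^{-L_l}$, at all times
$$\sum_tb_t(f_{P^*}(X_t)-y_t)\le\frac1{12}\sum_tb_t^2z_t+12L_l.$$
Exchanging $g$ and $g'$ negates $b_t$, which supplies the other sign in (2). The total failure probability is at most $\sum_l|\mathcal G_l|^2e^{-L_l}=\delta/4$.

(b) The claim is trivial if $\mathcal B_k$ is a singleton, so assume that $P$ and $P'$ satisfy (2). Choose $g,g'\in\mathcal G_l$ within $2^{-l}$ of $f_P$ and $f_{P'}$, and consider the test $(l,g,g')$. All sums below run over episodes $l,\dots,k-1$.

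Put $e_t=(f_P-f_{P'})(X_t)$, so that $|e_t-(g-g')(X_t)|\le2^{1-l}$. Whenever $\zeta_t\ne0$, the number $e_t$ has the sign of $\zeta_t$ and $|e_t|\ge|\zeta_t|$. Therefore
$$b_te_t\ge\phi(|\zeta_t|,v_t)\ge b_t^2v_t.$$
Let $\Phi=\sum_t\phi(|\zeta_t|,v_t)$. Applying (2) to both models and then (4) yields
$$\Phi\le\sum_tb_te_t\le\frac16\sum_tb_t^2z_t+24L_l\le\frac\Phi2+25L_l.$$
So $\Phi\le50L_l$. The claim follows because $|\zeta_t|\ge(|e_t|-2^{2-l})_+$. ∎

### A.3 Proof of Lemma 7

We first give a version of the eluder counting argument that tolerates thresholding and truncation.

**Lemma 10.** Let $d\ge\dim(\mathcal H,\rho')$ for some $\rho'\in(0,\rho)$, and let $0\le a\le\rho/(2\sqrt d)$. Suppose that points $y_1,\dots,y_n$ and functions $g_1,\dots,g_n\in\mathcal H$ satisfy, for every $i$,
$$|g_i(y_i)|>\rho,\qquad\sum_{i'<i}\min\big\{(|g_i(y_{i'})|-a)_+^2,\ \rho^2/4\big\}\le\Gamma.$$
Then $n\le d(1+4\Gamma/\rho^2)$.

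*Proof.* Start with an infinite list of empty bins. In order, put each $y_i$ into the first bin of whose current contents it is $\rho$-independent. An empty bin always qualifies, as witnessed by $g_i$. By the definition of the dimension, no bin ever holds more than $d$ points.

If $y_i$ skips a bin $B$, then $\sum_{y\in B}g_i(y)^2>\rho^2$. By the triangle inequality,
$$\Big(\sum_{y\in B}(|g_i(y)|-a)_+^2\Big)^{1/2}>\rho-a\sqrt d\ge\rho/2.$$
So $B$ contributes at least $\rho^2/4$ to the truncated sum in the hypothesis. Each point therefore skips at most $4\Gamma/\rho^2$ bins, and at most $1+4\Gamma/\rho^2$ bins are used. ∎

**Counting steps.** For $u\le\rho\le\nu\le1$, define
$$J(\rho,\nu)=\{t=(k,h):\ k\ge l,\ W_{k,h-1}<1,\ w_t>\rho,\ v_t\le\nu\}.$$
For each $t=(k,h)$ in this set, choose $P,P'\in\mathcal B_k$ such that $g_t=f_P-f_{P'}$ has $g_t(X_t)>\rho$. For an earlier step $s$ in the set, put $x_s=(|g_t(X_s)|-2^{2-l})_+$. By the monotonicity of $\phi$,
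$$\min\{x_s^2,\rho^2/4\}\le2\nu\,\phi(x_s,v_s).$$

By Lemma 6(b), steps from earlier episodes contribute at most $50L_l$ to $\sum_s\phi(x_s,v_s)$. A step $s$ from episode $k$ itself has $\phi(x_s,v_s)\le x_s\le w_s$ and $w_s>u$. Since $W_{k,h-1}<1$, such steps contribute less than $1$ in total.

Lemma 10 thus applies to every finite initial segment of $J(\rho,\nu)$, with $a=2^{2-l}$ and $\Gamma=102\nu L_l$. It gives
$$|J(\rho,\nu)|\le410\,dL_l\,\nu/\rho^2.\tag{7}$$

**Summing over scales.** A step that contributes to $U$ has $W_{k,h-1}<1$, $w_t>u$, $q_t>0$ and $\omega_t\le w_t$. Group these steps by the integers $i,n\ge0$ for which
$$q_t\in(2^{-i-1},2^{-i}],\qquad w_t\in(\rho_n,2\rho_n],\qquad\rho_n=2^nu.$$
In a nonempty group $\rho_n<1$. The condition $\omega_t>\gamma q_tv_t$ gives $v_t\le\nu:=\min\{1,2^{i+2}\rho_n/\gamma\}$, and $\nu\ge\rho_n$. By (7), the group contributes at most
$$4^{-i}\cdot2\rho_n\cdot\frac{410\,dL_l\,\nu}{\rho_n^2}\le3280\,dL_l\,2^{-i}\min\Big\{\frac1{\rho_n},\frac1\gamma\Big\}.$$
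At most $1+\log_2^+(\gamma/u)$ indices $n$ have $\rho_n<\gamma$. Over the other indices, $\sum_n1/\rho_n\le2/\gamma$. Summing over $n$ and $i$ proves Lemma 7. ∎

### A.4 Proof of Lemma 8

Drop the index $k$. Let $\mathbb E_h$ denote expectation given the history up to and including $s_h$. This history determines $X_h$, $W_h$ and $q_h$. Define
$$D_h=V_{k,h}(s_h)-V_h^{\pi_k}(s_h)\in[-1,1],\qquad e_h=f_{P_k}(X_h)-f_{P^*}(X_h).$$
The Bellman equations give $D_h=e_h+\mathbb E_hD_{h+1}$ and $D_{H+1}=0$. Since $P_k,P^*\in\mathcal B_k$, we have $|e_h|\le w_h$.

Let $\tau$ be the first $h$ with $W_h=1$, or $H+1$ if there is none. This is a stopping time, and on every path
$$\sum_{h<\tau}|e_h|\le W_H+\epsilon_j,\qquad|D_\tau|\le\mathbf 1\{\tau\le H\}\le W_H.\tag{8}$$

Let $\psi(x)=\int_0^x\min\{1,y/\epsilon_j\}^2dy$, which is convex and increasing. It equals $x^3/(3\epsilon_j^2)$ for $x\le\epsilon_j$ and $x-2\epsilon_j/3$ otherwise. The quantity $\Psi$ is an upper Riemann sum for $\psi(W_H)$, so
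$$\Psi\ge\psi(W_H)\ge q_H^2W_H/3.\tag{9}$$

(a) By optimism, optional stopping and (8),
$$\Delta_k\le D_1=\mathbb E_1\Big[\sum_{h<\tau}e_h+D_\tau\Big]\le2\mathbb E_1W_H+\epsilon_j.$$
If $\Delta_k>2\epsilon_j$, then $\mathbb E_1W_H>\epsilon_j/2$. Jensen's inequality and (9) give $\bar\Psi\ge\psi(\epsilon_j/2)=\epsilon_j/24$.

(b) Let $\eta_h=r(s_h,a_h)+V_{h+1}^{\pi_k}(s_{h+1})-V_h^{\pi_k}(s_h)$. These are martingale differences, and their sum over $h\ge i$ is the centered return from step $i$. Hence $\mathbb E_i\sum_{h\ge i}\eta_h^2\le\sigma^2$.

Since $f_{P_k}(X_h)=V_{k,h}(s_h)-r(s_h,a_h)$, we have
$$z_h=(\eta_h+D_{h+1}-D_h)^2\le2\eta_h^2+2(D_{h+1}-D_h)^2.$$
Moreover,
$$\mathbb E_h(D_{h+1}-D_h)^2=\mathbb E_hD_{h+1}^2-D_h^2+2D_he_h.$$
On the event $\{i\le\tau\}$, telescoping and (8) give
$$\mathbb E_i\sum_{i\le h<\tau}(D_{h+1}-D_h)^2\le\mathbb E_i\Big[D_\tau^2+2\sum_{h<\tau}|e_h|\Big]\le3\mathbb E_iW_H+2\epsilon_j.$$
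If $\tau\le H$, the term at $h=\tau$ satisfies $z_\tau\le1=W_H$. Therefore, for every $i\le H$,
$$\mathbb E_i\sum_{h=i}^H\mathbf 1\{h\le\tau\}z_h\le2\sigma^2+4\epsilon_j+7\mathbb E_iW_H.\tag{10}$$
On $\{i>\tau\}$ this holds because the left side is zero.

Now $\chi_h=q_h^3\mathbf 1\{h\le\tau\}$ and $q_0=0$. Summation by parts gives
$$Z=\sum_{i=1}^H(q_i^3-q_{i-1}^3)\sum_{h=i}^H\mathbf 1\{h\le\tau\}z_h.$$
Each increment $q_i^3-q_{i-1}^3$ is nonnegative and known at step $i$. By (10) and the tower rule,
$$\bar Z\le\mathbb E_1\big[q_H^3(2\sigma^2+4\epsilon_j+7W_H)\big]\le\Big(\frac{2\sigma^2}{\epsilon_j}+11\Big)\mathbb E_1[q_H^2W_H].$$
The second inequality uses $q_H\le\min\{1,W_H/\epsilon_j\}$. By (9), the right side is at most $33\kappa\bar\Psi$. ∎

### A.5 Proof of Lemma 9

Fix $j$ and an episode with $P^*\in\mathcal B_k$, and keep the notation of A.4. We bound an exponential moment of $Z$ by a discrete form of Khasminskii's argument.

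Let $x_h=\chi_hz_h\in[0,1]$ and $m_h=\mathbb E_h\sum_{i\ge h}x_i$. Since $\sigma^2\le2$ and $\epsilon_j\le1/2$, inequality (10) gives $m_h\le13$. We claim that
$$\mathbb E_h\exp\Big(\frac1{40}\sum_{i\ge h}x_i\Big)\le1+\frac{m_h}{20}.$$
This is trivial for $h=H+1$. Suppose it holds at $h+1$. Using $e^{x/40}\le1+x/39$ on $[0,1]$ and $m_{h+1}\le13$, the left side at $h$ is at most
$$\mathbb E_h\Big[\Big(1+\frac{x_h}{39}\Big)\Big(1+\frac{m_{h+1}}{20}\Big)\Big]\le1+\frac{\mathbb E_h[x_h+m_{h+1}]}{20}=1+\frac{m_h}{20}.$$
This proves the claim. In particular, $\mathbb E_1e^{Z_k/40}\le e^{\bar Z_k/20}$.

The indicator $I_k=\mathbf 1\{P^*\in\mathcal B_k\}$ is determined before episode $k$. Hence
$$\exp\sum_{k\le K}I_k\big(Z_k/40-\bar Z_k/20\big)$$
is a supermartingale. Apply Ville's inequality to it, and apply (6) to $\Psi_k$, both with $L=L_j$. The failure probabilities sum to at most $2\sum_je^{-L_j}\le\delta/2$. On the event of Lemma 6(a), every $I_k$ equals $1$. A union bound finishes the proof. ∎

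## Appendix B Proof of Theorem 3

We embed a multi-task bandit in an MDP. Such bandits are standard in combinatorial lower bounds (Audibert et al., 2014; Cohen et al., 2017).

**Construction.** There is an initial state $s_0$ and there are two absorbing states $s_+$ and $s_-$. The reward is $1$ at $s_+$ and $0$ elsewhere. Actions $a$ and parameters $\theta$ both range over $\{1,\dots,A\}^m$. Put $\mu=4\epsilon/(H-1)\le p$ and
$$P_\theta(s_+|s_0,a)=1-P_\theta(s_-|s_0,a)=p+\frac\mu m\sum_{i=1}^m\mathbf 1\{a_i=\theta_i\}.$$
This probability lies in $[p,2p]\subseteq(0,1/2]$. The return from $s_0$ at step $h$ is $H-h$ times a Bernoulli variable with this mean, and returns from $s_\pm$ are deterministic. Property 2 follows.

**Complexity.** The class has $A^m$ members, so we may take $d_K=m\log A$. Let $\mathbf e(a)\in\{0,1\}^{mA}$ be the coordinatewise one-hot encoding of $a$. Up to a term that does not depend on $\theta$,
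$$f_{P_\theta}(s,a,V)=\Big\langle\mathbf e(\theta),\ \mathbf 1\{s=s_0\}\,V(s_+)\,\frac\mu m\,\mathbf e(a)\Big\rangle.$$
The two vectors have Euclidean norms at most $\sqrt m$ and $H\mu/\sqrt m$. The product of these bounds is $H\mu\le8\epsilon$.

Russo and Van Roy (2013) show that a linear class in $\mathbb R^n$, with parameter and feature norms at most $B_1$ and $B_2$, has $\rho$-eluder dimension $O(n\log(2+B_1B_2/\rho))$. Taking $n=mA$ and $\rho=\epsilon/(4H)$ proves property 1.

**Number of mistakes.** The number $Am^2p/(16\mu^2)$ is at least $1$. Let $K$ be its integer part. Then
$$K\ge\frac{Am^2p}{32\mu^2}\ge\frac{Am^2\sigma^2}{1024\,\epsilon^2}.$$
Let $n_i$ count the episodes $k\le K$ whose first action agrees with $\theta$ in coordinate $i$. Let $\mathbb E_\theta^{(i)}$ denote expectation when the algorithm runs on the kernel obtained from $P_\theta$ by deleting the $i$-th indicator. That kernel does not depend on $\theta_i$, so the average of $\mathbb E_\theta^{(i)}n_i$ over $\theta_i$ is $K/A$.

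The two kernels differ only at $s_0$ and only when $a_i=\theta_i$. There their KL divergence is at most $2\mu^2/(m^2p)$, by the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The chain rule and Pinsker's inequality give
$$\mathbb E_\theta n_i\le\mathbb E_\theta^{(i)}n_i+K\sqrt{\frac{\mu^2}{m^2p}\,\mathbb E_\theta^{(i)}n_i}.$$
Average over a uniform $\theta$ and apply Jensen's inequality. This yields $\mathbb En_i\le K/A+K/4\le K/2$.

The gap $\Delta_k$ equals $4\epsilon$ times the expected fraction of incorrect coordinates under $\pi_k$. Hence some $\theta$ satisfies $\mathbb E_\theta\sum_{k\le K}\Delta_k\ge2\epsilon K$.

Let $N_K=\sum_{k\le K}\mathbf 1\{\Delta_k>\epsilon\}$. Since $\Delta_k\le\epsilon+3\epsilon\mathbf 1\{\Delta_k>\epsilon\}$, we get $\mathbb E_\theta N_K\ge K/3$. As $N_K\le K$, it follows that $\mathbb P_\theta(N_K\ge K/6)\ge1/5$. This proves property 3. ∎

## Appendix C Proof of Theorem 4

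Let $\mu_{n,h}$ be the law of $(s_h,a_h)$ under $\pi_n$.

**The good event.** Fix $l$, $h$ and $g,g'\in\mathcal G_l$. Write $Y_n=\mathcal E_h(g)(s_{n,h},a_{n,h})+\eta_n$. Given the history up to $(s_{n,h},a_{n,h})$, the noise $\eta_n$ has mean zero and lies in an interval of length $1$. Hoeffding's lemma gives $\mathbb Ee^{\pm2b_n\eta_n}\le e^{b_n^2/2}$.

Apply Ville's inequality for both signs, and apply (6) to $b_n^2$. Except with probability $3e^{-L_l}$, for all $k$,
$$\Big|\sum_{n<k}b_n\eta_n\Big|\le\frac14\sum_{n<k}b_n^2+\frac{L_l}2,\qquad\sum_{n<k}\mathbb E_{\mu_{n,h}}b^2\le2\sum_{n<k}b_n^2+2L_l.\tag{11}$$
Here $b$ denotes the function $[g_h-g_h']_{3\cdot2^{-l}}$. By a union bound, (11) holds for all $l,h,g,g'$ with probability at least $1-\delta$. We work on this event.

**Optimism.** For every $Q\in\mathcal Q$ we have $\|\mathcal E_h(Q)-\mathcal E_h(Q^{(l)})\|_\infty\le2^{1-l}$. Since $\mathcal E_h(Q^*)=0$, the first bound in (11) shows that $Q^*$ always satisfies (3). Telescoping along the greedy policy then gives
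$$\Delta_k\le\max_aQ_1^k(s_1,a)-V_1^{\pi_k}(s_1)=\sum_h\mathbb E_{\mu_{k,h}}\mathcal E_h(Q^k).\tag{12}$$

**Past errors of retained functions.** Let $k\ge l$ and $g=(Q^k)^{(l)}$. By completeness, some $g'\in\mathcal G_l$ has $\|g_h'-\mathcal T_hg_{h+1}\|_\infty\le2^{-l}$. For this pair, pointwise,
$$b\,\mathcal E_h(g)\ge b^2+2^{1-l}|b|,\qquad|\mathcal E_h(Q^k)|\le|b|+6\cdot2^{-l}.$$
The first inequality, together with (3) and (11), gives $\sum_{n<k}b_n^2\le\frac12\sum_{n<k}b_n^2+L_l$. So $\sum_{n<k}b_n^2\le2L_l$. The second inequality, together with Jensen's inequality and (11), now gives
$$\sum_{n<k}\Big(|\mathbb E_{\mu_{n,h}}\mathcal E_h(Q^k)|-6\cdot2^{-l}\Big)_+^2\le6L_l.\tag{13}$$

**Counting.** Fix $\epsilon$ and put $u=\epsilon/(2H)$. Let $l$ be the least integer with $6\cdot2^{-l}\le u/(2\sqrt d)$, so that $2^{-l}>\alpha$. Write $e_{k,h}=|\mathbb E_{\mu_{k,h}}\mathcal E_h(Q^k)|\le1$.

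For each $h$ and each $\rho\in[u,1)$, Lemma 10 and (13) show that at most $25dL_l/\rho^2$ episodes $k\ge l$ have $e_{k,h}>\rho$. Summing over the scales $\rho=2^nu$ gives
$$\sum_{k\ge l}e_{k,h}\mathbf 1\{e_{k,h}>u\}\le100\,dL_l/u.$$
By (12), an episode with $\Delta_k>\epsilon$ has $\sum_he_{k,h}\mathbf 1\{e_{k,h}>u\}>\epsilon/2$. Therefore
$$N(\epsilon)\le l+400H^2dL_l/\epsilon^2.$$
The theorem follows from $l<\log_2(1/\alpha)\le cH^2d/\epsilon^2$ and $|\mathcal G_l|\le\mathcal N(\mathcal Q,\alpha)$. ∎

## References

- Audibert, J.-Y., Bubeck, S. and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. F. (2020). Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
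- Cohen, A., Hazan, T. and Koren, T. (2017). Tight bounds for bandit combinatorial optimization. *COLT*.
- Dann, C., Lattimore, T. and Brunskill, E. (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. arXiv:1703.07710.
- Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: Means, moments, and prediction intervals. *ITCS*.
- He, J., Zhou, D. and Gu, Q. (2021). Uniform-PAC bounds for reinforcement learning with linear function approximation. arXiv:2106.11612.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*.
- Huang, J., Zhong, H., Wang, L. and Yang, L. F. (2024). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464.
- Jia, Z., Qian, J., Rakhlin, A. and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? arXiv:2410.12713.
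- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815.
- Ke, Y., Zhang, Z. and Wang, R. (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
- Liu, J., Li, Y., Wang, R. and Yang, L. F. (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711.
- Pacchiano, A. (2024). Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Wang, Z., Zhou, D., Lui, J. C. S. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
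- Wu, Y., He, J. and Gu, Q. (2023). Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350.
- Zhang, Z., Yang, J., Ji, X. and Du, S. S. (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. arXiv:2101.12745.
- Zhao, H., He, J., Zhou, D., Zhang, T. and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. arXiv:2302.10371.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. arXiv:2012.08507.
- Zhou, R., Zhang, Z. and Du, S. S. (2023). Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. arXiv:2301.13446.
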